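\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathsf N}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{\mathrm{op}}
\newcommand{\spl}{\mathrm{sp}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cI}{\mathcal I}
\newcommand{\cT}{\mathcal T}
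\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cN}{\mathcal N}
\newcommand{\cG}{\mathcal G}
\newcommand{\cF}{\mathcal F}

\title{Subpolynomial Complexity Bounds for\\ Nonsmooth Composite Log-Concave Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider sampling from
\[
 \pi(dx)\propto\exp\{-f(x)-g(x)\}\,dx,\qquad x\in\R^d,
\]
with $f$ $m$-strongly convex and $L_f$-smooth, and $g$ convex, $G$-Lipschitz and possibly nonsmooth. The algorithm sees only gradients of $f$ and either proximal points or subgradients of $g$. We introduce the \emph{active curvature} $\Gamma\le G$ of $g$, an operator-norm counterpart of the active trace of Xin and Zhang. We prove that for every $\delta>0$,
\[
 N\le C_\delta\,\frac{L_f+\Gamma^2}{m}\,\mathfrak D^{\delta}
\]
queries suffice, from a cold start, for error $\eps$ in both total variation and $\sqrt m\,W_2$. Here $\mathfrak D$ is the sum of $d$, $1/\eps$ and the dimensionless problem parameters. For lasso, group-lasso and total-variation penalties, $G^2$ is typically of order $d$, whereas $\Gamma$ does not depend on $d$. For these models, at fixed conditioning and penalty strength, the query complexity is therefore $(d/\eps)^{o(1)}$. The active-trace bound for the same models is $\widetilde O(d^2/\eps^2)$, and the known bound with a restricted Gaussian oracle for $g$ is $\widetilde O(\sqrt d)$.
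\end{abstract}

\tableofcontents

\section{Introduction}

Many posterior distributions in imaging and sparse regression have the form
\[
 \pi(x)\propto\exp\{-f(x)-g(x)\},\qquad x\in\R^d,
\]
with a smooth likelihood term $f$ and a convex nonsmooth penalty $g$. If $f$ is well conditioned, the proximal gradient method finds the mode of $\pi$ with a logarithmic number of evaluations of $\nabla f$ and $\prox_{\lambda g}$. A basic question about proximal Markov chain Monte Carlo is how many more evaluations are needed to draw a sample.

The standard sampler with this oracle is the Moreau--Yosida unadjusted Langevin algorithm (MYULA) \cite{DMP}, which replaces $g$ by its Moreau envelope $g_\lambda$. Xin and Zhang \cite{XZ1} showed that its leading error is governed by an average of $\tr\nabla^2g_\lambda$, the active trace, which stays bounded as $\lambda\downarrow0$ for the usual structured penalties. This improves the dependence on the accuracy. A trace, however, grows with the dimension, and so does the squared Lipschitz constant $G^2$. For $g=\gamma\|\cdot\|_1$ both are of order $d$, and the bound of \cite{XZ1} is $\widetilde O(d^2/\eps^2)$.

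For smooth potentials, no power of $d$ is necessary. OpenAI \cite{OAI} proved that $d^{o(1)}$ queries suffice when $I\preceq\nabla^2f\preceq2I$ and $g=0$, and Guo et al.\ \cite{Guo} extended this with an almost linear dependence on the condition number. Smoothing does not carry these results over to composite targets. The choice $\lambda\asymp\eps/G^2$ that controls the Moreau bias in \cite{XZ1} produces a condition number of order $d/\eps$.

This paper proves a subpolynomial bound for the nonsmooth problem itself. The starting point is to average the Hessian of $g$ \emph{before} taking its operator norm. If a density has width $r$ in every direction, the average Hessian of $\gamma\|\cdot\|_1$ under it has norm $O(\gamma/r)$, although its trace can be of order $\gamma d/r$. We measure width by the Fisher information matrix $\cI(\varrho)$, and define the active curvature $\Gamma$ as the best constant in
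\[
 \int\nabla^2g\,d\varrho\ \preceq\ \Gamma\,\|\cI(\varrho)\|_{\op}^{1/2}\,I
\]
over log-concave densities $\varrho$ (Definition~\ref{def:gamma}). Theorem~\ref{thm:main} states that, up to a subpolynomial factor, sampling takes
\[
 \frac{L_f+\Gamma^2}{m}
\]
queries. In this bound a nonsmooth penalty counts as a smooth term with Hessian at most $\Gamma^2I$. The sampler treats $g$ as a black box, and uses its structure only through upper bounds on $G$ and $\Gamma$.

The proof follows the architecture of \cite{OAI}. Scores of the heat-smoothed target are estimated with errors that are almost exactly Gaussian, so that the errors can be absorbed into noise that the sampler has to add anyway. Two things change without smoothness. First, the Hessian at heat time $t$ is unbounded as $t\downarrow0$. We show that it grows only like $\Gamma t^{-1/2}$, which is small compared with the Gaussian curvature $t^{-1}$. Second, a subgradient is a discontinuous function of its argument, so errors cannot be propagated through the oracle. We organize the recursion so that errors pass only through smoothed scores, and each estimate queries the oracle directly just once, at an almost Gaussian point.

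The contributions are the following.
\begin{enumerate}
\item We bound the Hessian of the heat-smoothed potential in terms of $\Gamma$, uniformly in space and in dimension, and deduce bounds on all its higher derivatives (Lemmas~\ref{lem:hessian} and~\ref{lem:higher}).
\item We implement the restricted Gaussian oracle of $f+g$ at an almost dimension-free step size with subpolynomially many queries (Theorem~\ref{thm:rgo}). This gives the guarantee for $\pi$ in Theorem~\ref{thm:main}.
\item We give rules for bounding $\Gamma$ (Section~\ref{sec:gamma}). They apply to every penalty treated in \cite{XZ1}, and also to isotropic total variation, overlapping groups, nonsmooth losses and rectangular nuclear norms (Section~\ref{sec:examples}).
\end{enumerate}
The sampler is not MYULA, and its constants grow very quickly as $\delta\downarrow0$. The result concerns what the oracle permits, and we make no claim of practical efficiency.

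Section~\ref{sec:related} discusses earlier work. Sections~\ref{sec:prelim} and~\ref{sec:setup} collect tools and assumptions. Section~\ref{sec:main} states and proves the main theorem, and Sections~\ref{sec:gamma} and~\ref{sec:examples} apply it. Three technical proofs are in the appendices.

\section{Related Work}\label{sec:related}

To compare bounds, take a lasso or total-variation penalty of strength $\gamma$, with $L_f/m$ and $\gamma^2/m$ fixed, so that $G^2/m\asymp d$. Logarithmic factors are omitted.

\begin{center}
\begin{tabular}{llll}
\toprule
Method & Access to $g$ & Error & Queries\\
\midrule
MYULA, active trace \cite{XZ1} & prox & $W_2$ & $d^2\eps^{-2}$\\
MYULA, stationary residual \cite{XZ3} & prox & $W_2$ & $d^2\eps^{-1}$\\
Proximal Langevin \cite{DMM,SR} & prox & $W_2$ & $d\,\eps^{-2}$\\
Approximate rejection \cite{FYC} & values, prox of $f+g$ & TV & $d$\\
Proximal gradient sampler \cite{LC} & restricted Gaussian oracle & TV & $\sqrt d$\\
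Theorem~\ref{thm:main} & prox or subgradient & $W_2$, TV & $(d/\eps)^{o(1)}$\\
\bottomrule
\end{tabular}
\end{center}

\subsection{MYULA and averaged curvature}

MYULA is due to Durmus, Moulines and Pereyra \cite{DMP}. After \cite{XZ1}, Xin and Zhang lowered its accuracy exponent to $4/3$ \cite{XZ2} and then to $1$ \cite{XZ3}. We take from \cite{XZ1} the principle that the curvature of a kink should be weighted by the probability of meeting it. What we need in addition is a matrix inequality that holds for every Gaussian localization of the target.

\subsection{Proximal samplers for composite targets}

Our outer loop is the proximal sampler of Lee, Shen and Tian \cite{LST}; see also \cite{CCSW}. Its conditional step is called the restricted Gaussian oracle. Fan, Yuan and Chen \cite{FYC} implement this step by approximate rejection and obtain the complexity $\widetilde O((L_f\sqrt d+G^2)/m)$. Up to a subpolynomial factor, Theorem~\ref{thm:main} removes $\sqrt d$ from the first term and replaces $G$ by $\Gamma$ in the second. Liu and Chewi \cite{LC} obtain $\widetilde O(L_f\sqrt d/m)$ for any convex $g$, provided that the restricted Gaussian oracle of $g$ is given. Both bounds are polylogarithmic in $1/\eps$, which ours is not, and \cite{LC} also allows hard constraints.

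\subsection{Subpolynomial sampling of smooth targets}

The closest work in method is \cite{OAI}, with its developments \cite{Guo,Serial}. All three assume a Lipschitz gradient. The following ideas come from that line of work and are not claimed here: transport by the probability flow, measure-preserving dynamics that turn estimation error into Gaussian noise, tensor bounds over all splittings of the indices, and absorption of noise in nested calls. Giving each use of a noisy center its own copy appears in \cite{Serial}. Picard collocation was used for sampling in \cite{LSV1}. Because the hypotheses of these papers fail here, we prove everything that we use from this method.

Zhou and Suzuki \cite{ZS} proved that $\exp(\Omega(\log^{1/3}d))$ queries are necessary already for $g=0$ and $L_f/m=2$. The subpolynomial factor in our bound therefore cannot be made polylogarithmic.

\section{Preliminaries}\label{sec:prelim}

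\subsection{Basic notation}

We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor, and $\|X\|_{L^2}=(\E\|X\|^2)^{1/2}$. The Gaussian law with mean $x$ and covariance $s^2I$ is $\N(x,s^2)$, and $\xi$ denotes a standard Gaussian vector. A random vector inside $W_2(\cdot,\cdot)$ stands for its law. Gradients of convex functions are defined almost everywhere.

The Moreau envelope of a convex $G$-Lipschitz function $g$ has a Lipschitz gradient, and
\begin{equation}\label{eq:moreau}
 \nabla g_\lambda(x)=\frac{x-\prox_{\lambda g}(x)}{\lambda}\in\partial g(\prox_{\lambda g}(x)),
 \qquad \|x-\prox_{\lambda g}(x)\|\le\lambda G.
\end{equation}

\subsection{Strongly log-concave measures}

Let $\nu_i\propto e^{-\psi_i}$, $i=1,2$, be probability measures with finite convex potentials, and let $\psi_1$ be $\alpha$-strongly convex. The Poincar\'e, logarithmic Sobolev and Talagrand inequalities for $\nu_1$ \cite{BGL} give
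\begin{equation}\label{eq:slc}
 \Cov(\nu_1)\preceq\alpha^{-1}I,\qquad
 W_2(\nu_1,\nu_2)\le\alpha^{-1}\|\nabla\psi_1-\nabla\psi_2\|_{L^2(\nu_2)}.
\end{equation}
We also use Pr\'ekopa's theorem that a convolution of log-concave functions is log-concave.

\subsection{The split norm of a tensor}

Let $T$ be a tensor of order at least two over $\R^d$. A \emph{splitting} divides its indices into a nonempty set of inputs and a nonempty set of outputs, and so makes $T$ a linear map. Let $\|T\|_{\spl}$ be the largest operator norm of these maps. Taking a single input shows that $\|T\|\le\sqrt d\,\|T\|_{\spl}$. We write $T\bullet T'$ for the contraction of one index of $T$ with one index of $T'$.

\begin{lemma}[Single contractions]\label{lem:split}
Let $T,T'$ have order at least two. Every splitting of $T\bullet T'$ is the composition, in some order, of a splitting of $T$ and a splitting of $T'$, each tensored with an identity. In particular, $\|T\bullet T'\|_{\spl}\le\|T\|_{\spl}\|T'\|_{\spl}$.
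\end{lemma}

\begin{proof}
Each factor has an uncontracted index, and both inputs and outputs occur. Hence one factor has an input while the other has an output. Regard the contracted index as an output of the former and an input of the latter.
\end{proof}

\subsection{Subgradients near a Gaussian point}

The next lemma is the only continuity property of the oracle that we use. It is a variant of an argument in \cite{LSV2}, and is proved in Appendix~\ref{app:generic}.

\begin{lemma}[Stability at a Gaussian point]\label{lem:generic}
Let $g$ be convex and $G$-Lipschitz, and let $Z\sim\N(x,\varsigma^2)$. Let $X$ and $v\in\partial g(X)$ be random vectors, coupled with $Z$ in any way. Then
\[
 \|v-\nabla g(Z)\|_{L^2}\le3G\sqrt d\,\bigl(\|X-Z\|_{L^2}/\varsigma\bigr)^{1/4}.
\]
\end{lemma}

\section{Problem Setup and Standing Assumptions}\label{sec:setup}

The target is $\pi\propto e^{-V}$, where $V=f+g$.

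\begin{assumption}[Smooth part]\label{ass:f}
$f\in C^2(\R^d)$ and $mI\preceq\nabla^2f\preceq L_fI$, with $m>0$.
\end{assumption}

\begin{assumption}[Nonsmooth part]\label{ass:g}
$g:\R^d\to\R$ is convex and $G$-Lipschitz.
\end{assumption}

A \emph{query} at $x$ returns $\nabla f(x)$ together with one of the following: $\prox_{\lambda g}(x)$ for a $\lambda>0$ chosen by the algorithm, or the value at $x$ of an arbitrary measurable selection of $\partial g$. All results hold for either oracle. Arithmetic is exact.

\subsection{Active curvature}

Call a probability density $\varrho=e^{-\psi}$ \emph{admissible} if $\psi:\R^d\to\R$ is convex and $\|\nabla\psi\|$ grows at most linearly. Put
\[
 \cI(\varrho)=\E_\varrho[\nabla\psi\,\nabla\psi^\top],\qquad
 \cA_g(\varrho)=\E_\varrho[\nabla g\,\nabla\psi^\top].
\]
Integration by parts gives $\cA_{g_\lambda}(\varrho)=\E_\varrho\nabla^2g_\lambda$. By \eqref{eq:moreau}, $\nabla g_\lambda\to\nabla g$ boundedly and almost everywhere, so
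\[
 \cA_g(\varrho)=\lim_{\lambda\downarrow0}\E_\varrho\nabla^2g_\lambda .
\]
Thus $\cA_g(\varrho)$ is symmetric and positive semidefinite. Its trace is the limiting average under $\varrho$ of the active trace of \cite{XZ1}.

\begin{definition}[Active curvature]\label{def:gamma}
\[
 \Gamma(g)=\sup_{\varrho\text{ admissible}}\frac{\|\cA_g(\varrho)\|_{\op}}{\|\cI(\varrho)\|_{\op}^{1/2}}.
\]
\end{definition}

By Cauchy--Schwarz, $\Gamma(g)\le G$. Like a Lipschitz constant, $\Gamma$ is subadditive, is invariant under translations, and is multiplied by $a>0$ when $g$ is replaced by $ag$ or by $g(a\,\cdot)$.

\subsection{Normalization and reverse heat kernels}

Most of the proof takes place under the normalization
\begin{equation}\label{eq:norm}
 0\preceq\nabla^2f\preceq I,\qquad\Gamma(g)\le1,\qquad d+G+\|\nabla f(0)\|\le R,
\end{equation}
and does not use strong convexity. Errors are measured against the weight
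\[
 \Phi(y)=R+\|y\|,
\]
which is $1$-Lipschitz and dominates both $\sqrt d$ and $\|\nabla V(y)\|$.

Define $e^{-V_t}=e^{-V}*\N(0,t)$, $V_0=V$ and $b_t=\nabla V_t$. We call $b_t$ the \emph{score} at time $t$. Each $V_t$ is convex. For $0\le u<t$, the reverse heat kernel is
\[
 Q_{t,u}(y,dx)=e^{V_t(y)-V_u(x)}\,\N(y,t-u)(dx).
\]
It is a probability measure with a $(t-u)^{-1}$-strongly convex potential. A draw from $Q_{t,0}(y)$ is one call of the restricted Gaussian oracle of $V$.

\begin{lemma}[Reverse kernels]\label{lem:kernel}
Assume \eqref{eq:norm}, and let $0\le u<t\le1/9$.
\begin{enumerate}[label=(\alph*)]
\item $b_t=Q_{t,0}\nabla V$, and $Q_{t,u}Q_{u,0}=Q_{t,0}$ if $u>0$. Also $W_2(Q_{t,u}(y),Q_{t,u}(y'))\le\|y-y'\|$.
\item Both $\|b_t(y)\|$ and $\|b_u\|_{L^2(Q_{t,u}(y))}$ are at most $2\Phi(y)$, and
\[
 W_2\bigl(Q_{t,u}(y),\N(y,t-u)\bigr)\le2(t-u)\Phi(y).
\]
\item If $0<4a\le t$ and $X\sim Q_{t,t-4a}(y)$ is independent of $\xi$, then
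$\frac34y+\frac14X+\frac12\sqrt{3a}\,\xi\sim Q_{t,t-a}(y)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The identities in (a) follow by differentiating the convolution and by the semigroup property. The inequality is \eqref{eq:slc}.

For (b), let $X\sim Q_{t,0}(y)$. Comparing with $\N(y,t)$ in \eqref{eq:slc} gives
\[
 \|X-y\|_{L^2}\le\sqrt{td}+t\|\nabla V(X)\|_{L^2}\le\sqrt{td}+t\Phi(y)+t\|X-y\|_{L^2}.
\]
Hence $\|X-y\|_{L^2}\le\Phi(y)/2$ and $\|\nabla V(X)\|_{L^2}\le2\Phi(y)$. The bounds on the scores follow from (a) and Jensen's inequality. The last bound is again \eqref{eq:slc}.

For (c), run $Q_{t,t-a}$ and then $Q_{t-a,t-4a}$. The factors $e^{\pm V_{t-a}}$ cancel. Given the endpoints, the intermediate point therefore has the law of a Brownian bridge of duration $4a$ at time $a$.
\end{proof}

\section{Main Result: Active Curvature and Subpolynomial Complexity}\label{sec:main}

\begin{theorem}[Main guarantee]\label{thm:main}
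For every $\delta>0$ there are a constant $C_\delta$ and a randomized algorithm with the following property. Suppose Assumptions~\ref{ass:f} and~\ref{ass:g} hold. The algorithm is given $m$, $L_f$, $G$, a number $\Gamma\ge\Gamma(g)$, a point $x_0$ and $\eps\in(0,1)$. Put
\[
 \kappa=\frac{L_f+\Gamma^2}{m},\qquad
 \mathfrak D=d+\kappa+\frac1\eps+\frac{G+\|\nabla f(x_0)\|}{\sqrt m}.
\]
On every run, the algorithm uses at most $C_\delta\,\kappa\,\mathfrak D^\delta$ queries, and at most $C_\delta\,d\,\kappa\,\mathfrak D^\delta$ arithmetic operations and scalar Gaussian draws. The law $\mu$ of its output satisfies
\[
 \sqrt m\,W_2(\mu,\pi)\le\eps,\qquad\|\mu-\pi\|_{\mathrm{TV}}\le\eps.
\]
\end{theorem}

The main work is the following local statement.

\begin{theorem}[Restricted Gaussian oracle]\label{thm:rgo}
For every $\delta\in(0,1)$ there is $R_0(\delta)$ such that the following holds. Assume \eqref{eq:norm} with $R\ge R_0(\delta)$. Given $y\in\R^d$ and $0<t\le R^{-\delta}$, one can compute a random vector $w$ with
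\[
 W_2\bigl(w,Q_{t,0}(y)\bigr)\le R^{-10}\,\Phi(y),
\]
using at most $R^\delta$ queries and $O(dR^\delta)$ other operations.
\end{theorem}

Section~\ref{sec:curv} bounds the derivatives of $V_t$. Section~\ref{sec:flows} gives an exact identity between the scores at two nearby times, and Section~\ref{sec:formulas} turns it into a finite formula. Section~\ref{sec:step} evaluates this formula with noisy scores. The two theorems are proved in Sections~\ref{sec:recursion} and~\ref{sec:proof}.

\subsection{Curvature of the heat-smoothed potential}\label{sec:curv}

The active curvature enters only through the next lemma.

\begin{lemma}[Hessian bound]\label{lem:hessian}
Under \eqref{eq:norm}, $0\preceq\nabla^2V_t(y)\preceq3t^{-1/2}I$ for all $y$ and $0<t\le1$.
\end{lemma}

\begin{proof}
The density $\varrho=e^{-\psi}$ of $Q_{t,0}(y)$ is admissible, with $\nabla\psi=\nabla f+\nabla g+(x-y)/t$. Integration by parts gives
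\[
 \cI(\varrho)=\E_\varrho\nabla^2f+\cA_g(\varrho)+t^{-1}I.
\]
So $a=\|\cI(\varrho)\|_{\op}^{1/2}$ satisfies $a^2\le1+a+1/t\le a+2/t$. This forces $a\le2/\sqrt t$. Substituting back gives $a^2\le(1+3\sqrt t)/t$.

Since $\E_\varrho[(X-\E X)\nabla\psi^\top]=I$, Cauchy--Schwarz gives the Cram\'er--Rao bound $\Cov(\varrho)\succeq a^{-2}I$. Together with \eqref{eq:slc},
\[
 t(1-3\sqrt t)\,I\preceq\Cov(\varrho)\preceq tI.
\]
The claim follows from $\nabla^2V_t(y)=t^{-1}I-t^{-2}\Cov(\varrho)$.
\end{proof}

The potential solves $\partial_tV_t=\frac12\Delta V_t-\frac12\|b_t\|^2$. For $n\ge1$, the tensor $S_n=\nabla^nV_t$ therefore solves
\begin{equation}\label{eq:pde}
 \partial_tS_n=\tfrac12\Delta S_n-b_t\cdot\nabla S_n-\tfrac12\Theta_n,\qquad
 \Theta_n=\sum_{\emptyset\ne E\subsetneq\{1,\dots,n\}}S_{|E|+1}\bullet S_{n-|E|+1},
\end{equation}
where the first factor carries the indices in $E$. Appendix~\ref{app:higher} deduces the following from \eqref{eq:pde}.

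\begin{lemma}[Higher derivatives]\label{lem:higher}
Under \eqref{eq:norm}, for $n\ge2$ and $0<t\le1$,
\[
 \sup_y\|\nabla^nV_t(y)\|_{\spl}\le C_n\,t^{-(n-1)/2},
\]
where $C_n$ depends only on $n$.
\end{lemma}

\subsection{Transport and an exact centering identity}\label{sec:flows}

Assume \eqref{eq:norm}, and fix $y$ and $t=r^2\le1/9$. For $|\rho|\le1/2$, put $u=(1-\rho^2)t$ and
\[
 T_n(\rho,z)=r^{n-1}\nabla^nV_u(y+\rho rz),\qquad\beta=T_1,\qquad H=T_2 .
\]
Thus $\beta_\rho(z)=b_u(y+\rho rz)$. By the chain rule and the two preceding lemmas,
\begin{equation}\label{eq:Tn}
 \nabla_zT_n=\rho\,T_{n+1},\qquad0\preceq H\preceq4I,\qquad\|T_n\|_{\spl}\le C_n\quad(n\ge2).
\end{equation}
These bounds are uniform in $t$, which lets us use one construction at all times.

Let $\nu_\rho\propto e^{-\psi_\rho}$, where
\[
 \psi_\rho(z)=V_u(y+\rho rz)+\tfrac12\|z\|^2,\qquad\nabla\psi_\rho=z+\rho r\beta .
\]
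Then $\nu_0=\N(0,1)$. For $\rho\ne0$ and $z\sim\nu_\rho$, we have $y+\rho rz\sim Q_{t,u}(y)$. By Lemma~\ref{lem:kernel}(b),
\begin{equation}\label{eq:moments}
 \|z\|_{L^2(\nu_\rho)}\le2\Phi(y),\qquad\|\beta\|_{L^2(\nu_\rho)}\le2\Phi(y).
\end{equation}

We add a variable $v\in\R^d$ and write $P_\rho=\nu_\rho\otimes\N(0,1)$ for the law of $\zeta=(z,v)$. Let $\partial_i=\partial/\partial z_i$, and let $\partial_i^*=(\partial_i\psi_\rho)-\partial_i$ be its adjoint in $L^2(P_\rho)$. For a tensor field $F$, put $\partial^*F=\sum_i\partial_i^*F_{i\cdots}$. We use three vector fields in the variables $(\rho,z,v)$:
\[
 \cT=\partial_\rho-r\beta\cdot\nabla_z,\qquad
 \cX_M=(\partial^*M)\cdot\nabla_v-(Mv)\cdot\nabla_z\quad(M=I\text{ or }H).
\]

\begin{lemma}[Flows]\label{lem:flows}
The flow of $a_0\cT+a_1\cX_I+a_2\cX_H$ for time $\phi$ carries $P_\rho$ to $P_{\rho+a_0\phi}$, as long as $|\rho+a_0\phi|\le1/2$. Moreover,
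\begin{equation}\label{eq:TTn}
 \cT T_n=\partial^*T_{n+1}+\rho r\sum_{\emptyset\ne E\subsetneq\{1,\dots,n\}}T_{|E|+1}\bullet T_{n-|E|+1},
\end{equation}
and
\begin{equation}\label{eq:lie}
 \cT\beta=\partial^*H,\qquad\cX_I\beta=-\rho Hv .
\end{equation}
\end{lemma}

\begin{proof}
The fields are smooth and grow at most linearly in $(z,v)$, so the flows exist. It suffices to check the continuity equation for each field. The normalizing constant of $e^{-\psi_\rho}$ is $(2\pi)^{d/2}e^{-V_t(y)}$, which does not depend on $\rho$, and
\[
 \partial_\rho\psi_\rho=-\rho r^2\Delta V_u+\rho r^2\|\beta\|^2+r\beta\cdot z=r\,\partial^*\beta .
\]
This says that $\partial_\rho e^{-\psi_\rho}=\operatorname{div}_z(r\beta e^{-\psi_\rho})$, which is the equation for $\cT$. For $\cX_M$, the divergence relative to $P_\rho$ is $v\cdot\partial^*M$ in the variable $z$ and $-v\cdot\partial^*M$ in the variable $v$. The two cancel.

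By the chain rule and \eqref{eq:pde},
\begin{align*}
 \cT T_n&=r^{n-1}\bigl[-2\rho r^2\partial_uS_n+(rz-\rho r^2\beta)\cdot\nabla S_n\bigr]\\
 &=r^n(z+\rho r\beta)\cdot\nabla S_n-\rho r^{n+1}\Delta S_n+\rho r^{n+1}\Theta_n .
\end{align*}
This is \eqref{eq:TTn}. The case $n=1$ and the identity $\nabla_z\beta=\rho H$ give \eqref{eq:lie}.
\end{proof}

Repeated differentiation along these flows does not produce higher powers of the dimension. This is proved in Appendix~\ref{app:words}.

\begin{lemma}[Derivatives along the flows]\label{lem:words}
Let $\cY_1,\dots,\cY_j\in\{\cT,\cX_I,\cX_H\}$ and $F\in\{z,v,\beta\}$. Then
\[
 \|\cY_1\cdots\cY_jF\|_{L^2(P_\rho)}\le C_j\Phi(y),\qquad|\rho|\le1/2,
\]
where $C_j$ depends only on $j$.
\end{lemma}

For $z\sim\nu_h$, the vector $\beta_h(z)$ is an unbiased estimate of $b_t(y)$. The next identity corrects it so that its error is exactly Gaussian.

\begin{proposition}[Centering identity]\label{prop:center}
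Let $0<h\le1/2$ and $\sigma>0$. Let $\zeta_\rho=(z_\rho,v_\rho)$, $0\le\rho\le h$, be the integral curve of $\cT+\sigma^{-1}\cX_H$ with $\zeta_h=(z,v)\sim P_h$. Then
\[
 \beta_h(z)-\sigma v-\frac1\sigma\int_0^h(\cX_H\beta)(\rho,\zeta_\rho)\,d\rho\ \sim\ \N(b_t(y),\sigma^2).
\]
\end{proposition}

\begin{proof}
We have $\cT v=0$ and $\cX_Hv=\partial^*H=\cT\beta$. Hence
\[
 (\cT+\sigma^{-1}\cX_H)(\beta-\sigma v)=\sigma^{-1}\cX_H\beta .
\]
The displayed vector therefore equals $\beta_0(z_0)-\sigma v_0=b_t(y)-\sigma v_0$. By Lemma~\ref{lem:flows}, $v_0$ is standard Gaussian.
\end{proof}

\subsection{Reduction to finite formulas}\label{sec:formulas}

Fix an integer $p\ge1$ and a step $0<h\le1/4$. In this subsection and the next, $C$, $c$ and the constants in $O(\cdot)$ depend only on $p$.

A \emph{formula} is a finite expression of the form
\[
 F(z,v)=az+a'v+\sum_ic_i\,\beta_{\rho_i}\bigl(F_i(z,v)\bigr),\qquad0\le\rho_i\le2h,
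\]
where the $F_i$ are formulas and the sum may be empty. The scalars $a,a',c_i,\rho_i$ do not depend on $V$ or $y$. Each occurrence of $\beta$ is a \emph{gate}. The gates in the displayed sum are \emph{outer}, and those inside the $F_i$ are \emph{inner}. For $0<\theta\le1$ we use two classes.
\begin{itemize}
\item $\cN(\theta)$ consists of formulas with $O(1)$ gates in which, at every level, the coefficients of $z$ and $v$ are $O(1)$ and those of the gates are $O(\theta)$.
\item $\cG(\theta',\theta)$ consists of sums of $O(1)$ gates with coefficients $O(\theta')$ and arguments in $\cN(\theta)$.
\end{itemize}
Both classes are preserved when $z$ and $v$ are replaced by members of $\cN(\theta)$. A gate is $2$-Lipschitz by \eqref{eq:Tn}. So members of $\cN(\theta)$ are $O(1)$-Lipschitz, and members of $\cG(\theta',\theta)$ are $O(\theta')$-Lipschitz. We say that a formula \emph{approximates} a function \emph{at $\rho$} if their distance in $L^2(P_\rho)$ is $O(h^p\Phi(y))$.

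\begin{lemma}[Collocation]\label{lem:colloc}
Let $\cY=a_0\cT+a_1\cX_I+a_2\cX_H$ with $|a_i|\le1$. Let $\Lambda\ni0$ be an interval of length $h$ or $2h$ with $\rho_0+a_0\Lambda\subset[0,2h]$. Let $\phi_1,\dots,\phi_{p+1}$ divide $\Lambda$ into $p+2$ equal parts. Suppose that at each $\rho_0+a_0\phi_i$ the velocity $(\cY z,\cY v)$ is approximated by a pair $F_i$ of formulas in $\cN(\theta)$. Then:
\begin{enumerate}[label=(\alph*)]
\item for each $\phi\in\Lambda$, the time-$\phi$ flow map started at $\rho_0$ is within $O(h^{p+1}\Phi(y))$, in $L^2(P_{\rho_0})$, of a pair of formulas in $\cN(\theta)$;
\item $\cY\beta$ is approximated at $\rho_0$ by a member of $\cG(1/h,\theta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\zeta(\phi)$ be the trajectory with $\zeta(0)\sim P_{\rho_0}$. By Lemmas~\ref{lem:flows} and~\ref{lem:words}, the derivatives of $\zeta$ and of $\beta$ along it, up to order $p+2$, are $O(\Phi(y))$ in $L^2$. Interpolate at the nodes and use Taylor's formula with integral remainder. This gives scalars $q_i(\phi),q_i'=O(1)$ such that, in $L^2$,
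\begin{align*}
 \zeta(\phi)&=\zeta(0)+h\sum_iq_i(\phi)\,\dot\zeta(\phi_i)+O(h^{p+2}\Phi(y)),\\
 (\cY\beta)(\rho_0,\zeta(0))&=h^{-1}\sum_iq_i'\,\beta_{\rho_0+a_0\phi_i}(z(\phi_i))+O(h^p\Phi(y)).
\end{align*}
Define $\zeta^0(\phi)=\zeta(0)$ and $\zeta^{n+1}(\phi)=\zeta(0)+h\sum_iq_i(\phi)F_i(\zeta^n(\phi_i))$. Let $E_n=\sup_\phi\|\zeta^n(\phi)-\zeta(\phi)\|_{L^2}$. The exact point $\zeta(\phi_i)$ has the law under which $F_i$ is accurate, and $F_i$ is $O(1)$-Lipschitz. Hence
\[
 E_0\le Ch\Phi(y),\qquad E_{n+1}\le ChE_n+Ch^{p+1}\Phi(y).
\]
So $\zeta^p$ proves (a). Substituting it into the second expansion proves (b).
\end{proof}

We now introduce a large parameter $A$. Differentiating $\beta$ along a flow that runs $A$ times faster makes the coefficients of the outer gates smaller by a factor $A$.

\begin{proposition}[Two formulas]\label{prop:formulas}
Let $A\ge1$ and $\sigma>0$, and suppose that $\theta:=A/(\sigma h^2)$ lies in $[r,1]$.
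\begin{enumerate}[label=(\alph*)]
\item The flow map $z_0\mapsto z_{2h}$ of $\cT$ is approximated at $0$ by a formula $\mathsf Z(z_0)$ in $\cN(r)$.
\item There is $\mathsf C\in\cG(1/A,\theta)$ such that, for $(z,v)\sim P_h$,
\[
 W_2\bigl(\beta_h(z)-\sigma v+\mathsf C(z,v),\ \N(b_t(y),\sigma^2)\bigr)\le Ch^p\Phi(y).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
The velocities $(-r\beta,0)$ of $\cT$ and $(-v,z+\rho r\beta)$ of $\cX_I$ belong to $\cN(r)$. Lemma~\ref{lem:colloc} gives (a). It also shows that $\cT\beta$ and $\cX_I\beta$ are approximated by members of $\cG(1/h,\theta)$ at each of the nodes
\[
 \rho_i=\frac{ih}{p+2},\qquad i=1,\dots,p+1.
\]

Put $\omega=A/\sigma=\theta h^2$. By \eqref{eq:lie}, the velocity of $\cX_H$ is $(\rho^{-1}\cX_I\beta,\cT\beta)$. Also $\rho_i^{-1}=O(1/h)$ and $\sigma^{-1}\le\omega\le h^2$. It follows that the velocities of
\[
 \omega\cX_H\qquad\text{and}\qquad\cT+\sigma^{-1}\cX_H
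\]
are approximated at each $\rho_i$ by members of $\cN(\theta)$.

Apply Lemma~\ref{lem:colloc}(b) to the first field, with $\rho_0=\rho_i$. This gives $\mathsf D_i\in\cG(1/h,\theta)$ approximating $\omega\cX_H\beta$ at $\rho_i$. Apply Lemma~\ref{lem:colloc}(a) to the second field, with $\rho_0=h$ and $\Lambda=[-h,0]$. This gives pairs $\widehat\zeta_i$ in $\cN(\theta)$ within $O(h^{p+1}\Phi(y))$ of the points $\zeta_{\rho_i}$ of Proposition~\ref{prop:center}.

By Lemma~\ref{lem:words}, interpolatory quadrature with weights $q_i=O(1)$ gives
\[
 \frac1\sigma\int_0^h(\cX_H\beta)(\rho,\zeta_\rho)\,d\rho
 =\frac hA\sum_iq_i\,(\omega\cX_H\beta)(\rho_i,\zeta_{\rho_i})+O(h^p\Phi(y))
\]
in $L^2$. Set $\mathsf C=-(h/A)\sum_iq_i\mathsf D_i(\widehat\zeta_i)$. Since $\zeta_{\rho_i}\sim P_{\rho_i}$ and $\mathsf D_i$ is $O(1/h)$-Lipschitz, (b) follows from Proposition~\ref{prop:center}.
\end{proof}

\subsection{One step with noisy scores}\label{sec:step}

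Gates are smoothed scores, which the oracle does not supply. They will be evaluated by routines that both accept and return Gaussian noise. Fix $t_*\le1/9$.

\begin{definition}[Score routine]\label{def:routine}
A \emph{score routine} with noise $s$, tolerance $\tau$ and error $e$ is a family of randomized procedures $\mathsf M_t$, $0<t\le t_*$, such that for every $y\in\R^d$ and every square-integrable input $Y$,
\begin{equation}\label{eq:routine}
 W_2\bigl(\mathsf M_t(Y),\N(b_t(y),s^2)\bigr)\le e\,\Phi(y)+\frac5{\sqrt t}\,W_2\bigl(Y,\N(y,\tau^2t)\bigr).
\end{equation}
The procedure receives one realization of $Y$ and uses fresh randomness. It is not told $y$.
\end{definition}

Several calls will share the same input, so we need to control joint laws. Let $\cF$ be a $\sigma$-field. We call computed vectors $X_i$ \emph{readings} of $\cF$-measurable vectors $x_i\in L^2$, with noises $\sigma_i\ge0$ and errors $\epsilon_i$, if
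\[
 \|X_i-x_i-\sigma_i\xi_i\|_{L^2}\le\epsilon_i
\]
for standard Gaussian vectors $\xi_i$ that are independent of each other and of $\cF$. The $\xi_i$ belong to the analysis only, and may be defined on an extension of the probability space.

\begin{lemma}[Operations on readings]\label{lem:readings}
Each of the following operations consumes the readings to which it is applied. Its results, together with the remaining readings, again form a family of readings.
\begin{enumerate}[label=(\alph*)]
\item A reading of $x$ with noise $\sigma$ yields $n$ readings of $x$, each with noise $\sigma\sqrt n$ and the same error.
\item For scalars $c_i$, readings of $x_i$ yield a reading of $\sum c_ix_i$ with error $\sum|c_i|\epsilon_i$ and any prescribed noise that is at least $(\sum c_i^2\sigma_i^2)^{1/2}$.
\item A reading of $x$ with noise $\tau\sqrt u$ and error $\epsilon$, passed to $\mathsf M_u$, yields a reading of $b_u(x)$ with noise $s$ and error $e\|\Phi(x)\|_{L^2}+5\epsilon/\sqrt u$.
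\end{enumerate}
\end{lemma}

\begin{proof}
For (a), draw $\xi_1',\dots,\xi_n'$ with average $\bar\xi'$, and return $X+\sigma\sqrt n(\xi_i'-\bar\xi')$. The vectors $\xi/\sqrt n+\xi_i'-\bar\xi'$ are independent and standard Gaussian. For (b), form the linear combination and add a fresh Gaussian vector with the missing variance.

For (c), condition on $\cF$ and on the Gaussian vectors of all the other readings. Then $x$ is fixed, and the Gaussian vector of the present reading is still standard. Apply \eqref{eq:routine} to the conditional law of the input, and choose an optimal coupling for the output measurably. This defines a vector $\xi'$ whose conditional law is standard Gaussian, so it is independent of the conditioning. Minkowski's inequality gives the stated error.
\end{proof}

\begin{proposition}[One step]\label{prop:step}
There are $c\in(0,1)$ and $C$, depending only on $p$, with the following property. Let an \emph{outer} and an \emph{inner} score routine be given, with noises $s_{\rm o},s_{\rm i}$ and errors $e_{\rm o},e_{\rm i}$. Let $0<\tau\le h$ be at most both of their tolerances. Let $t=r^2\le t_*$, $t'=(1-h^2)t$ and $\theta=A/(\sigma h^2)$, and assume
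\begin{equation}\label{eq:conditions}
 A\ge1/c,\qquad r\le\theta\le c,\qquad\theta s_{\rm i}\le c\tau,\qquad s_{\rm o}\le cA\sigma .
\end{equation}
Then there is a procedure that makes at most $C$ calls to the routines and maps an input $Y$ to a pair $(w,\Xi)$, such that for every $y$, with $\epsilon=W_2(Y,\N(y,c^2\tau^2t))$,
\begin{align}
 W_2\bigl(w,Q_{t,t'}(y)\bigr)&\le Cr(re_{\rm i}+h^p)\Phi(y)+2\epsilon,\label{eq:step1}\\
 W_2\bigl(b_{t'}(w)+\Xi,\ \N(b_t(y),2\sigma^2)\bigr)&\le C\Bigl(\frac{e_{\rm o}}A+\theta e_{\rm i}+h^p\Bigr)\Phi(y)+\frac{4\epsilon}r.\label{eq:step2}
\end{align}
\end{proposition}

\begin{proof}
Write $\Phi=\Phi(y)$. The constants $C$ below do not depend on $c$, which is chosen last. Split $Y$ into one reading of $y$ for each gate of $\mathsf Z$ and $\mathsf C$, and one more. Each has noise at most $Cc\tau r$ and error $\epsilon$.

\emph{Evaluating gates.} We treat a formula as a tree and evaluate it from the leaves upward. A gate equals $b_u(x)$, where $3t/4\le u\le t$ and
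\begin{equation}\label{eq:argument}
 x=y+\rho r\Bigl(az+a'v+\sum_ic_i\,\text{gate}_i\Bigr),\qquad c_i=O(\theta).
\end{equation}
By induction, Lemma~\ref{lem:kernel}(b) and \eqref{eq:moments} give $\|\Phi(x)\|_{L^2}\le C\Phi$. Combining readings according to \eqref{eq:argument} produces noise at most $Cr(c\tau+\theta s_{\rm i})\le2Cc\tau r$. For small $c$ this is less than $\tau\sqrt u$. We can therefore raise it to the level that either routine expects, and apply Lemma~\ref{lem:readings}(c).

\emph{The new point.} Draw $z_0\sim\N(0,1)$ and let $\cF=\sigma(z_0)$. Evaluate all gates of $\mathsf Z(z_0)$ with the inner routine. By induction over the tree, each has error at most $C(e_{\rm i}\Phi+\epsilon/r)$. Since $\tau\le h$, we can form a reading $w$ of $y+\frac12hr\,\mathsf Z(z_0)$ with noise exactly $\frac{\sqrt3}2hr$. Let $\xi$ be its Gaussian vector, and put
\[
 w^*=y+\tfrac12hr\,z_{2h}+\tfrac{\sqrt3}2hr\,\xi,
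\]
where $z_{2h}$ is the exact image of $z_0$ under the flow of $\cT$. By Lemmas~\ref{lem:flows} and~\ref{lem:kernel}(c), $w^*\sim Q_{t,t'}(y)$. The gates of $\mathsf Z$ have coefficients $O(r)$, so
\begin{equation}\label{eq:w}
 \epsilon_w:=\|w-w^*\|_{L^2}\le(1+Cr)\epsilon+Cr(re_{\rm i}+h^p)\Phi .
\end{equation}
This proves \eqref{eq:step1}.

\emph{The correction.} Draw $v\sim\N(0,1)$, and adjoin $\xi$ and $v$ to $\cF$. The unused readings of $y$ remain readings. The vector $w$ becomes a reading of $w^*$ with noise zero and error $\epsilon_w$, and can be reused freely. Put $z=(w^*-y)/(hr)$, so that $(z,v)\sim P_h$. In \eqref{eq:argument} we now have $\rho rz=(\rho/h)(w^*-y)$ with $\rho/h\le2$. So the coefficients of $y$ and $w^*$ are $O(1)$, and the noise estimate above still applies.

Evaluate the inner gates of $\mathsf C(z,v)$ with the inner routine, and its outer gates with the outer routine. Their errors are at most
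\[
 C\Bigl(e_{\rm i}\Phi+\frac{\epsilon+\epsilon_w}r\Bigr)
 \qquad\text{and}\qquad
 E:=C\Bigl((e_{\rm o}+\theta e_{\rm i})\Phi+\frac{\epsilon+\epsilon_w}r\Bigr),
\]
respectively. The outer coefficients are $O(1/A)$, and $Cs_{\rm o}/A\le\sigma$. We can therefore form a reading $\Xi$ of $-\sigma v+\mathsf C(z,v)$ with noise $\sigma$ and error $CE/A$. Its Gaussian vector is independent of $(z,v)$.

Finally, $b_{t'}(w^*)=\beta_h(z)$, and $b_{t'}$ is $(3.1/r)$-Lipschitz by Lemma~\ref{lem:hessian}. By Proposition~\ref{prop:formulas}(b), the left side of \eqref{eq:step2} is at most
\[
 3.1\,\epsilon_w/r+CE/A+Ch^p\Phi .
\]
Insert \eqref{eq:w} and use $r\le\theta$. The coefficient of $\epsilon/r$ is $3.1+O(c)$, which is at most $4$ for small $c$.
\end{proof}

\subsection{Closing the recursion}\label{sec:recursion}

\begin{proof}[Proof of Theorem~\ref{thm:rgo}]
\emph{Parameters.} Let $t_*=R^{-\delta}$ and
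\[
 K=\lceil48/\delta\rceil+1,\qquad J=6K^2,\qquad p=\lceil480KJ/\delta\rceil,
\]
\[
 B=R^{\delta/4},\qquad A=B^{1/(3K)},\qquad h=B^{-1/(2KJ)},\qquad
 \ell=2\lceil2ph^{-2}\log(1/h)\rceil .
\]
The numbers $K,J,p$, and hence $c$ and $C$, depend only on $\delta$. All inequalities below hold for $R\ge R_0(\delta)$. We have
\begin{equation}\label{eq:params}
 C\ell\le h^{-3},\qquad h^{-10}\le A,\qquad(1-h^2)^{\ell/4}\le h^p\le R^{-60},\qquad
 A^{-J/2}\le B^{-(K-1)}\le R^{-12}.
\end{equation}
For $0\le k\le K$, set
\[
 s_k=BA^{3k},\qquad\sigma_k=s_k/\sqrt{2\ell},\qquad\theta_k=A/(\sigma_kh^2).
\]
Since $s_K=B^2=t_*^{-1/2}$, for $k\ge1$ we have
\begin{equation}\label{eq:theta}
 \sqrt{t_*}\le\frac1{s_k}\le\theta_k\le\frac{A^2}{s_k}=\frac1{As_{k-1}}\le\frac1{AB}.
\end{equation}

\emph{The routines.} We construct score routines $\mathsf M^{k,j}$ with noise $s_k$, for $0\le k\le K$ and $0\le j\le J$. If $k=0$ or $j=0$, the routine ignores its input and returns $s_k\xi$. By Lemma~\ref{lem:kernel}(b) it has error $e_{k,j}=2$, for any tolerance.

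For $k,j\ge1$ we claim the tolerance $\tau_{k,j}=c^{(k-1)J+j}h$ and the error
\begin{equation}\label{eq:errors}
 e_{k,j}=A^{-1/2}e_{k,j-1}+(2B)^{-1}e_{k-1,J}+R^{-12}\le1 .
\end{equation}
We use Proposition~\ref{prop:step} with the outer routine $\mathsf M^{k,j-1}$, the inner routine $\mathsf M^{k-1,J}$, $\sigma=\sigma_k$ and $\tau=\tau_{k,j}/c$. Conditions \eqref{eq:conditions} hold at every time $t\le t_*$, by \eqref{eq:params} and \eqref{eq:theta}.

Put $t_i=r_i^2=(1-h^2)^it$ and $r=r_0$. On input $Y$, the routine $\mathsf M^{k,j}_t$ acts as follows.
\begin{enumerate}
\item Apply the step at time $t_0$ to $Y$, obtaining $(w_1,\Xi_0)$.
\item For $i=1,\dots,\ell-1$, apply the step at time $t_i$ to $w_i+\tau_{k,j}r_i\xi$, with a fresh $\xi$, obtaining $(w_{i+1},\Xi_i)$.
\item Query the oracle at $w_\ell$. Let $\widehat b$ be $\nabla f(w_\ell)$ plus the returned subgradient. With the proximal oracle, use $\nabla g_\lambda(w_\ell)$ with $\lambda=t_\ell$ in place of the subgradient.
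\item Return $\widehat b+\Xi_0+\dots+\Xi_{\ell-1}$.
\end{enumerate}

Fix $y$, and let $\epsilon=W_2(Y,\N(y,\tau_{k,j}^2t))$. For $i\ge1$ we condition on the past and apply Proposition~\ref{prop:step} with the computed point $w_i$ as center. The input error is then zero. This is why errors are not amplified as $t_i$ decreases.

By \eqref{eq:step1} and Lemma~\ref{lem:kernel}(b), conditionally on the past,
\begin{equation}\label{eq:increment}
 W_2\bigl(w_{i+1},\N(w_i,h^2t_i)\bigr)\le Cr_i(r_i+h^p)\Phi(w_i),\qquad
 \|\Phi(w_{i+1})\|_{L^2}\le(1+r)\Phi(w_i).
\end{equation}
In the same way, $\|\Phi(w_1)\|_{L^2}\le2\Phi(y)+2\epsilon$. Note that $(1+r)^\ell\le2$, because $\ell r\le h^{-3}B^{-2}$.

\emph{Telescoping.} Let $\eta=C(e_{k,j-1}/A+\theta_ke_{k-1,J}+h^p)$ be the coefficient in \eqref{eq:step2}, and put
\[
 \Sigma_i=b_{t_\ell}(w_\ell)+\Xi_i+\dots+\Xi_{\ell-1}.
\]
For $i\ge1$ we claim that, conditionally on the past up to $w_i$,
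\[
 W_2\bigl(\Sigma_i,\N(b_{t_i}(w_i),2(\ell-i)\sigma_k^2)\bigr)\le E_i\Phi(w_i),
 \qquad E_\ell=0,\quad E_i=\eta+(1+r)E_{i+1}.
\]
Indeed, given $(w_{i+1},\Xi_i)$, we may replace $\Sigma_{i+1}$ by $b_{t_{i+1}}(w_{i+1})$ plus independent Gaussian noise, at cost $E_{i+1}\Phi(w_{i+1})$. Then \eqref{eq:step2} and \eqref{eq:increment} give the claim by backward induction. Thus $E_1\le2\ell\eta$. The same argument for the first step gives
\begin{equation}\label{eq:telescope}
 W_2\bigl(\Sigma_0,\N(b_t(y),s_k^2)\bigr)\le\eta\Phi(y)+4\epsilon/r+2\ell\eta\,\|\Phi(w_1)\|_{L^2}.
\end{equation}

\emph{The oracle call.} The output differs from $\Sigma_0$ by $\widehat b-b_{t_\ell}(w_\ell)$. This difference can be large near a kink, but the second half of the chain is almost a Gaussian random walk. Condition on $\bar w=w_{\ell/2}$, and put $\bar r=r_{\ell/2}$. By \eqref{eq:params}, $\bar r\le h^p$ and $r_\ell\le h^p\bar r$. Use \eqref{eq:increment} to couple each later increment with a Gaussian vector that is independent of the past. This gives $Z\sim\N(\bar w,\bar r^2-r_\ell^2)$ with
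\[
 \|w_\ell-Z\|_{L^2}\le C\ell h^p\bar r\,\Phi(\bar w).
\]
The same bound holds with $w_\ell$ replaced by $\prox_{t_\ell g}(w_\ell)$, by \eqref{eq:moreau}. By Lemma~\ref{lem:kernel}(b), it also holds for a point $X\sim Q_{t_\ell,0}(w_\ell)$.

Now $b_{t_\ell}(w_\ell)=\E[\nabla V(X)\mid w_\ell]$, and $\nabla f$ is $1$-Lipschitz. Apply Lemma~\ref{lem:generic} to the subgradient contained in $\widehat b$, and again to $\nabla g(X)$. Since $G\sqrt d\le R^{3/2}$ and $\Phi\ge R$, we get
\begin{equation}\label{eq:oracle}
 \|\widehat b-b_{t_\ell}(w_\ell)\|_{L^2}\le\|\widehat b-\nabla V(X)\|_{L^2}
 \le CR(\ell h^p)^{1/4}\Phi(\bar w)\le R^{-13}\Phi(\bar w).
\end{equation}
Also $\|\Phi(\bar w)\|_{L^2}\le2\|\Phi(w_1)\|_{L^2}$. By \eqref{eq:telescope} and \eqref{eq:oracle}, the distance from the law of the output to $\N(b_t(y),s_k^2)$ is at most
\[
 (5\ell\eta+4R^{-13})(\Phi(y)+\epsilon)+4\epsilon/r\le e_{k,j}\Phi(y)+5\epsilon/r .
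\]
The last inequality uses \eqref{eq:params} and \eqref{eq:theta}. This proves the claim about $\mathsf M^{k,j}$.

Iterating \eqref{eq:errors} in $j$ gives $e_{k,J}\le B^{-1}e_{k-1,J}+4R^{-12}$. Iterating in $k$ then gives
\[
 e_{K-1,J}\le10R^{-12}.
\]

\emph{The sample.} Given $y$, run $\mathsf M^{K,1}_t$ on $y+\tau_{K,1}r\xi$, and return its last point $w=w_\ell$. Put $w_0=y$. By \eqref{eq:step1}, the conditional law of $w_{i+1}$ is within $CR^{-12}\Phi(w_i)$ of $Q_{t_i,t_{i+1}}(w_i)$. The exact kernels compose and do not increase $W_2$, by Lemma~\ref{lem:kernel}(a). We replace the steps by exact ones, one at a time, and bound the displacement under the omitted kernel $Q_{t_\ell,0}$ by Lemma~\ref{lem:kernel}(b). This gives
\[
 W_2\bigl(w,Q_{t,0}(y)\bigr)\le C(\ell R^{-12}+r_\ell)\Phi(y)\le R^{-10}\Phi(y).
\]

\emph{The cost.} A routine makes at most one query of its own and at most $C\ell$ calls. The recursion has depth at most $KJ$. The total number of calls is therefore at most
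\[
 (C\ell)^{KJ+1}\le h^{-8KJ}=R^\delta .
\]
All remaining work consists of linear combinations and Gaussian draws, with $O(d)$ operations for each call.
\end{proof}

\subsection{Proof of the main theorem}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $\delta<1$. Translate and rescale so that $x_0=0$ and $L_f+\Gamma^2=1$. This leaves $\kappa$, $\mathfrak D$ and both error measures unchanged. Now $m=1/\kappa\le1$, and \eqref{eq:norm} holds with $R=\max\{\mathfrak D,R_0(\delta),20\}$. Let $t=R^{-\delta}$, so that $R^{-2}\le mt\le1$.

For $X\sim\pi$, integration by parts gives
$d=\E\langle\nabla V(X),X\rangle\ge m\|X\|_{L^2}^2-R\|X\|_{L^2}$.
Hence $\|X\|_{L^2}\le2R^2$ and $\|\nabla V(X)\|_{L^2}\le3R^2$.

Start from $X_0=0$. Given $X_n$, put $Y_n=X_n+\sqrt t\,\xi$, and let $X_{n+1}$ be the output of Theorem~\ref{thm:rgo} at $Y_n$. With the exact kernel $Q_{t,0}$, this transition preserves $\pi$. It also contracts $W_2$ by the factor $(1+mt)^{-1}$, by \eqref{eq:slc} with $\alpha=m+1/t$. So $D_n=W_2(X_n,\pi)$ satisfies
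\[
 D_{n+1}\le\frac{D_n}{1+mt}+R^{-10}(4R^2+D_n)\le\Bigl(1-\frac{mt}4\Bigr)D_n+4R^{-8}.
\]
For $n=\lceil40(mt)^{-1}\log R\rceil$ we obtain $D_n\le17R^{-6}$.

Return $X_n+\varsigma\xi$ with $\varsigma=R^{-4}$. Its law $\mu$ satisfies $W_2(\mu,\pi)\le D_n+\varsigma\sqrt d\le1/R\le\eps$. For total variation we use two facts. The distance between $\N(x,\varsigma^2)$ and $\N(x',\varsigma^2)$ is at most $\|x-x'\|/(2\varsigma)$. The distance between $\pi$ and its translate by $x$ is at most $\frac12\E|\langle\nabla V(X),x\rangle|$. Comparing both $\mu$ and $\pi$ with $\pi*\N(0,\varsigma^2)$ gives
\[
 \|\mu-\pi\|_{\mathrm{TV}}\le\frac{D_n}{2\varsigma}+\frac\varsigma2\|\nabla V(X)\|_{L^2}\le10R^{-2}\le\eps .
\]
The number of queries is at most $nR^\delta\le C_\delta\kappa\mathfrak D^{3\delta}$. Replacing $\delta$ by $\delta/3$ completes the proof.
\end{proof}

\section{Bounding the Active Curvature}\label{sec:gamma}

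\subsection{Sums of low-dimensional terms}

When terms act on orthogonal subspaces, their squared Lipschitz constants add. Their active curvatures combine through a maximum.

\begin{proposition}[Overlap bound]\label{prop:overlap}
Let $g=\sum_jg_j$. Suppose that each $g_j$ is convex and $G_j$-Lipschitz, and that $g_j(x)=g_j(\Pi_jx)$ for an orthogonal projection $\Pi_j$. Then
\[
 \Gamma(g)\le\Bigl\|\sum_j\Gamma(g_j)\Pi_j\Bigr\|_{\op}\le\Bigl\|\sum_jG_j\Pi_j\Bigr\|_{\op}.
\]
\end{proposition}

\begin{proof}
The gradient of $g_j$ lies in the range of $\Pi_j$, and $\cA_{g_j}(\varrho)$ is symmetric. Hence
\[
 \cA_{g_j}(\varrho)=\Pi_j\cA_{g_j}(\varrho)\Pi_j\preceq\Gamma(g_j)\|\cI(\varrho)\|_{\op}^{1/2}\,\Pi_j .
\]
Sum over $j$.
\end{proof}

\subsection{Euclidean and nuclear norms}

A single high-dimensional term can also have active curvature far below its Lipschitz constant.

\begin{proposition}[Nuclear norm]\label{prop:nuclear}
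Let $X\in\R^{n\times q}$, with $q>n$, be a matrix formed from distinct coordinates of $x$. Then $g(x)=\|X\|_*$ satisfies $\Gamma(g)\le\sqrt q/(q-n)$.
\end{proposition}

\begin{proof}
For $a>0$, let $S=(XX^\top+aI)^{1/2}$ and $\varphi(X)=\tr S$. This is the nuclear norm of $[X,\sqrt aI]$, so it is convex. Its gradient $S^{-1}X$ has operator norm at most one. Concavity of $M\mapsto\tr M^{1/2}$ gives
\begin{equation}\label{eq:nuc}
 \nabla^2\varphi(X)[U,U]\le\tr(U^\top S^{-1}U),
\end{equation}
with equality if $XU^\top=0$.

Fix a unit vector $u\in\R^n$. The sum $\sum_k\nabla^2\varphi[ue_k^\top,ue_k^\top]$ does not depend on the orthonormal basis $(e_k)$ of $\R^q$. Choosing $q-n$ basis vectors in $\ker X$ shows that it is at least $(q-n)u^\top S^{-1}u$. Integrate by parts under an admissible $\varrho=e^{-\psi}$:
\[
 (q-n)\,\E_\varrho[u^\top S^{-1}u]\le\E_\varrho\langle u^\top\nabla\varphi,\,u^\top\nabla_X\psi\rangle
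 \le\bigl(q\|\cI(\varrho)\|_{\op}\bigr)^{1/2}.
\]
With \eqref{eq:nuc}, this bounds $\|\cA_\varphi(\varrho)\|_{\op}$. Let $a\downarrow0$ and use dominated convergence.
\end{proof}

\begin{remark}[A structural parameter is necessary]\label{rem:lower}
With the subgradient oracle, the dependence on $\Gamma/\sqrt m$ cannot be subpolynomial. This follows from a standard counting argument in the style of \cite{NY}. Take $f=\|x\|^2/2$ and $g=10d\|x-a\|_\infty$, with $a$ uniform on $\{\pm1\}^d$. Then $\Gamma(g)\le10d$.

From $\E\langle\nabla V(X),X-a\rangle=d$ and $\langle x,x-a\rangle\ge-d/4$, we get $\E\|X-a\|_\infty\le1/8$. So the signs of a sample determine $a$ with probability at least $7/8$. The oracle can always return one of the $2d$ vectors $\pm10d\,e_i$. After $N$ queries, $a$ can therefore be guessed with probability at most $(2d)^N2^{-d}$. Total variation error $1/4$ thus requires $N\ge(d-1)/\log_2(2d)$.
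\end{remark}

\section{Examples and Verification}\label{sec:examples}

In every example, $f$ is an arbitrary function satisfying Assumption~\ref{ass:f}. It need not be quadratic, separable or local.

\subsection{Separable penalties and weighted lasso}

Let $g(x)=\sum_ig_i(x_i)$, where $g_i$ is convex and $\gamma_i$-Lipschitz. Proposition~\ref{prop:overlap} gives
\[
 \Gamma(g)\le\max_i\gamma_i .
\]
The number of kinks plays no role. For the weighted lasso, by comparison, $G^2=\sum_i\gamma_i^2$.

\subsection{Group lasso and low-rank penalties}

Let $g(x)=\sum_b\gamma_b\|x_b\|$, where the group $b$ has $q_b$ coordinates. Groups may overlap. The function $\|x_b\|$ has active curvature at most $2/\sqrt{q_b}$. For $q_b\ge2$ this is Proposition~\ref{prop:nuclear} with $n=1$, and for $q_b=1$ it follows from $\Gamma\le G$. Hence
\[
 \Gamma(g)\le2\max_i\sum_{b\ni i}\frac{\gamma_b}{\sqrt{q_b}} .
\]
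For disjoint groups with the customary weights $\gamma_b=\gamma\sqrt{q_b}$, we get $\Gamma(g)\le2\gamma$ for all group sizes, whereas $G^2=\gamma^2d$. Likewise, $g(X)=\gamma\sqrt q\,\|X\|_*$ on $\R^{n\times q}$, with $q\ge2n$, has $\Gamma(g)\le2\gamma$ and $G^2=\gamma^2d$.

\subsection{Generalized lasso and total variation}

Let $g(x)=\sum_j\varphi_j(d_j^\top x)$, where $\varphi_j$ is convex and $\gamma$-Lipschitz, and the $d_j^\top$ are the nonzero rows of a matrix $D$. This covers $\gamma\|Dx\|_1$, and also hinge, quantile and absolute-deviation losses. Proposition~\ref{prop:overlap} gives
\[
 \Gamma(g)\le\gamma\Bigl\|\sum_j\frac{d_jd_j^\top}{\|d_j\|}\Bigr\|_{\op}
 \le\frac{\gamma\|D\|_{\op}^2}{\min_j\|d_j\|}.
\]
The rows may be linearly dependent. For anisotropic total variation on a graph of maximum degree $k$, we have $\|d_j\|=\sqrt2$ and $\|D\|_{\op}^2\le2k$. So $\Gamma(g)\le\sqrt2\,k\gamma$.

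Isotropic total variation on a square grid is
\[
 g(x)=\gamma\sum_{i,j}\sqrt{(x_{i+1,j}-x_{i,j})^2+(x_{i,j+1}-x_{i,j})^2}.
\]
Each term is $\sqrt3\gamma$-Lipschitz, and each coordinate occurs in at most three terms. So $\Gamma(g)\le3\sqrt3\,\gamma$.

\begin{corollary}[Structured penalties]
Let $g$ be one of the following penalties with strength $\gamma$: lasso, disjoint group lasso or rectangular nuclear norm with the weights above, anisotropic total variation on a graph of bounded degree, or isotropic total variation. A sum of boundedly many such penalties is also allowed. Suppose that $L_f/m$ and $\gamma^2/m$ are bounded, and that $\|\nabla f(x_0)\|/\sqrt m$ is at most polynomial in $d$. Then, for every $\delta>0$,
\[
 O_\delta\bigl((d/\eps)^\delta\bigr)
\]
queries suffice to sample from $\pi$ with error $\eps$ in total variation and in $\sqrt m\,W_2$.
\end{corollary}

\begin{proof}
In each case $\Gamma(g)=O(\gamma)$ and $G=O(\gamma\sqrt d)$. So $\kappa=O(1)$, and $\mathfrak D$ is polynomial in $d/\eps$. Apply Theorem~\ref{thm:main} with a smaller exponent.
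\end{proof}

\section{Conclusion}

The operator norm of the averaged Hessian of $g$ bounds the cost of composite sampling, up to a subpolynomial factor. For the standard structured penalties at fixed conditioning, the gradient and proximal oracle of MYULA therefore permits sampling with exponent zero in both the dimension and the accuracy.

Three questions are not settled here. Our upper bound is quadratic in $\Gamma/\sqrt m$, while the lower bound of Remark~\ref{rem:lower} is almost linear. The dependence on $1/\eps$ is subpolynomial rather than polylogarithmic. Finally, hard constraints are not covered: near a wall, $\nabla^2V_t$ has order $1/t$, and the small parameter that drives the recursion is lost.

\appendix

\section{Proof of Lemma~\ref{lem:generic}}\label{app:generic}

Fix a coordinate $i$ and $a>0$. By convexity, $v_i$ lies between the backward and forward difference quotients of $g$ at $X$ with step $ae_i$. The same is true of $\partial_ig(Z)$ at $Z$. Moving the base point from $X$ to $Z$ changes each quotient by at most $2G\|X-Z\|/a$. Hence
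\[
 |v_i-\partial_ig(Z)|\le\frac{g(Z+ae_i)+g(Z-ae_i)-2g(Z)}a+\frac{2G\|X-Z\|}a .
\]
The function $g*\N(0,\varsigma^2)$ has second directional derivatives at most $G/\varsigma$. So the first term has expectation at most $aG/\varsigma$. Optimizing in $a$ gives
\[
 \E|v_i-\partial_ig(Z)|\le2\sqrt2\,G\,\bigl(\|X-Z\|_{L^2}/\varsigma\bigr)^{1/2}.
\]
Now use $|v_i-\partial_ig(Z)|\le2G$, sum the second moments over $i$, and take the square root. \qed

\section{Proof of Lemma~\ref{lem:higher}}\label{app:higher}

The case $n=2$ is Lemma~\ref{lem:hessian}. Suppose that the bound holds for the orders $2,\dots,n$. Only these orders occur in $\Theta_n$, so Lemma~\ref{lem:split} gives $\|\Theta_n(u,\cdot)\|_{\spl}\le C_nu^{-n/2}$.

By \eqref{eq:pde}, $(\partial_u-\frac12\Delta)(e^{-V_u}S_n)=-\frac12e^{-V_u}\Theta_n$. The tensors $S_n$ and $\Theta_n$ are bounded for $u\in[t/2,t]$, and $e^{-V_u}$ grows at most exponentially. Duhamel's formula therefore applies, and gives
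\begin{equation}\label{eq:duhamel}
 S_n(t,\cdot)=Q_{t,t/2}S_n(t/2,\cdot)-\frac12\int_{t/2}^tQ_{t,u}\Theta_n(u,\cdot)\,du .
\end{equation}
For a bounded tensor field $F$,
\[
 \nabla Q_{t,u}F(y)=\frac1{t-u}\,\E[F(X)\otimes\bar X],\qquad X\sim Q_{t,u}(y),\quad\bar X=X-\E X .
\]

Take a splitting of $S_{n+1}$. One of its two groups has at least two indices. Since $S_{n+1}$ is symmetric, we may assume that the index created by the last derivative lies in that group. Test against unit tensors $U$ and $U'=\sum_iU_i'\otimes e_i$, where $U'$ belongs to that group. Then $U$ and $U_i'$ correspond to a splitting of $F$. Since $\Cov(X)\preceq(t-u)I$,
\[
 \bigl|\nabla Q_{t,u}F[U,U']\bigr|
 \le\frac{\sup\|F\|_{\spl}}{t-u}\Bigl\|\sum_i\bar X_iU_i'\Bigr\|_{L^2}
 \le\frac{\sup\|F\|_{\spl}}{\sqrt{t-u}} .
\]
The singularity is integrable, so we may differentiate \eqref{eq:duhamel}. For $t\le1$ this gives
\[
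 \|S_{n+1}(t,y)\|_{\spl}\le C_nt^{-n/2}+C_nt^{-n/2}\int_{t/2}^t\frac{du}{\sqrt{t-u}}\le C_{n+1}t^{-n/2}. \qed
\]

\section{Proof of Lemma~\ref{lem:words}}\label{app:words}

Write $\bar\partial_i=\partial/\partial v_i$ and $\bar\partial_i^*=v_i-\bar\partial_i$. The following operations on tensor fields in $(\rho,z,v)$ are called \emph{elementary}:
\begin{enumerate}[label=(\roman*)]
\item $\partial$ or $\bar\partial$, which adds an index;
\item $\partial^*$ or $\bar\partial^*$, contracted with one index;
\item multiplication by $T_n$, $n\ge2$, with at least one index of $T_n$ contracted with the field and at least one left free;
\item a permutation of indices, or multiplication by $\rho$ or $r$.
\end{enumerate}
An \emph{expression} is a finite linear combination, with universal coefficients, of fields obtained from $z$, $v$ or $\beta$ by elementary operations. All these fields are smooth and have polynomial growth, which justifies integration by parts.

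\paragraph{Every expression has norm $O(\Phi(y))$.}
Let $\|F\|_{(k)}$ be the sum of the $L^2(P_\rho)$ norms of the derivative tensors of $F$ in $(z,v)$, of orders $0$ to $k$. By \eqref{eq:Tn}, \eqref{eq:moments} and $\|T_n\|\le\sqrt d\,\|T_n\|_{\spl}$, we have $\|F\|_{(k)}\le C_k\Phi(y)$ for $F\in\{z,v,\beta\}$. It therefore suffices to show that each elementary operation is bounded from $\|\cdot\|_{(k+1)}$ to $\|\cdot\|_{(k)}$, with a constant that does not depend on $d$.

This is clear for (i) and (iv). For (iii) it follows from Leibniz's rule and \eqref{eq:Tn}, because differentiating $T_n$ only adds a free index. For (ii) we use
\[
 \partial_j\partial_i^*=\partial_i^*\partial_j+\delta_{ij}+\rho^2rH_{ij}.
\]
Integration by parts then gives
\[
 \E\|\partial^*F\|^2=\E\sum_{i,j}\Bigl[\langle\partial_iF_j,\partial_jF_i\rangle+(\delta_{ij}+\rho^2rH_{ij})\langle F_i,F_j\rangle\Bigr]
 \le\E\|\partial F\|^2+2\,\E\|F\|^2 .
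\]
This is the case $k=0$. The commutation relation and the bound for (iii) give all $k$ by induction. The operator $\bar\partial^*$ is treated in the same way, without the term in $H$.

\paragraph{The three vector fields map expressions to expressions.}
For $M=I$ or $H$, symmetry of $M$ gives
\[
 \cX_MF=\sum_{i,j}\Bigl[\partial_i^*(M_{ij}\bar\partial_jF)-\bar\partial_i^*(M_{ij}\partial_jF)\Bigr],
\]
which is an expression whenever $F$ is.

For $\cT$ we use induction on the number of elementary operations. On the initial fields, $\cT z=-r\beta$, $\cT v=0$ and $\cT\beta=\cX_Hv$. It remains to write the commutator of $\cT$ with each elementary operation in terms of elementary operations.

The field $\cT$ commutes with $\bar\partial$, $\bar\partial^*$, permutations and $r$, and $\cT\rho=1$. From $\nabla_z\beta=\rho H$ and $\cT\nabla\psi_\rho=\rho r\,\partial^*H$, we get
\[
 [\cT,\partial_i]F=\rho r\sum_jH_{ij}\partial_jF,\qquad
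 [\cT,\partial_i^*]F=\rho r\sum_j\partial_j^*(H_{ij}F).
\]
The commutator with an operation of type (iii) is multiplication by $\cT T_n$, which is given by \eqref{eq:TTn}. By Lemma~\ref{lem:split}, each product term there acts as a composition of two operations of type (iii). The remaining term is
\[
 (\partial^*T_{n+1})F=\sum_i\partial_i^*\bigl((T_{n+1})_iF\bigr)+\sum_i(T_{n+1})_i\,\partial_iF .
\]
In the first sum the extra index of $T_{n+1}$ is free when the multiplication is performed. In the second it is contracted. In both, $T_{n+1}$ retains at least one contracted and one free index, so the multiplication is of type (iii).

Thus $\cY_1\cdots\cY_jF$ is an expression whose form depends only on the word $\cY_1\cdots\cY_j$ and on the choice of $F$. The lemma follows. \qed

\end{document}
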